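# The Limits of Selective Recalibration on Monotone Reliability Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective recalibration (Zollo et al., 2024) rejects part of the data so that a simple recalibrator can fit the rest, and on a suitable distribution it removes all calibration error. We ask how small an error it can guarantee. We work at the population level, with strictly increasing recalibrators and an atomless confidence score of known distribution, and we assume only that accuracy is nondecreasing in the score. Let $\beta$ be the coverage and $L=\log_2(4/\beta)$. Suppose the selector is unrestricted and the recalibrator comes from the best possible family of $2^b$ functions, where $b$ is at least a constant multiple of $L$. We prove that the worst-case selective calibration error is
$$\Theta\Big(\frac{\beta}{b\,L\log L}\Big).$$
If the selector must accept a single band of confidence values, the error is $\Theta(\beta/b)$. The worst-case gain from optimizing an arbitrary selector jointly with the recalibrator is therefore of order exactly $L\log L$. The lower bound extends, with one more logarithmic factor, to families of bounded pseudo-dimension, including temperature and Platt scaling.

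## 1 Introduction

A confidence estimate is useful when it matches the frequency with which the model is right. The usual way to obtain such estimates from a pre-trained model is to pass its scores through a small post-hoc map, such as Platt scaling (Platt, 1999) or temperature scaling (Guo et al., 2017). These maps have few parameters, so they may fit the true reliability curve poorly.

Zollo et al. (2024) address this by training a selector together with the recalibrator. The selector keeps a fraction $\beta$ of the data, and the recalibrator only has to fit that fraction. In their theoretical example, joint optimization reaches zero error, while selection, recalibration and their sequential combinations do not. In that example a single temperature fits the inliers exactly, and the inliers have mass $\beta$. The example does not say what selection achieves when no such subset has been built in.

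We study this question under a common structural assumption, that higher confidence never means lower accuracy. A simple strategy is then available. Some band of scores of mass $\beta$ sees the accuracy rise by only $O(\beta)$, and a staircase described by $b$ bits fits that band to error $O(\beta/b)$. An unrestricted selector has far more freedom, because it can collect all the scattered places where a recalibrator passes close to the reliability curve. We determine what this freedom is worth.

Our contributions, all for atomless scores, monotone reliability curves and strictly increasing recalibrators, are as follows.

- We construct curves on which no family of $2^b$ recalibrators, with any selector of coverage $\beta$, has error below $c\beta/(bL\log L)$. The bound applies to every training loss and sample size.
- For $b\ge C_0L$, we give a matching family of recalibrators. In the same range, band selectors achieve exactly $\Theta(\beta/b)$.
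- We extend the lower bound to parametric families. For uniformly distributed logits and accuracy in $[1/2,3/4]$, the worst-case error is $\Theta(\beta)$ for temperature scaling. For Platt scaling it lies between the orders $\beta/(L^2\log L)$ and $\beta/L$.

## 2 Related Work

Selective classification usually aims at accuracy (Geifman & El-Yaniv, 2017). Fisch et al. (2022) introduced selection for the sake of calibration, and observed that the best selector is no worse than accepting everything. Zollo et al. (2024) added joint training with a recalibrator. We know of no earlier worst-case rate in terms of coverage and recalibrator size.

Monotone reliability curves motivate isotonic recalibration (Zadrozny & Elkan, 2002) and are assumed by Sun et al. (2023). Finite-sample analyses such as Kumar et al. (2019) and Rossellini et al. (2026) concern full coverage. At $\beta=1$, our rate is the classical fact that monotone functions have $L^1$ metric entropy of order $1/\varepsilon$ (see Birman & Solomjak, 1967). Our main theorem is a version of that fact in which the approximation is judged only on its best subset of measure $\beta$.

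The closest mathematical work is on unpredictable paths. Benjamini et al. (1998) bound the intersections of a random path with any fixed path by summing its predictability profile. The paths of Häggström & Mossel (1998) give an intersection scale of $\log^{2+o(1)}n$ over $n$ steps, and Hoffman (1998) showed that their condition on the profile is optimal. Korsky (2026) uses a random dyadic superposition and multi-point moment estimates to build lattice paths with few collinear vertices. Our lower bound also uses a dyadic superposition and a multi-point expansion. Its new ingredient is a system of sparse random measures, which brings the intersection scale down to $\log n\log\log n$ for monotone sequences. Our upper bound shows that this scale is optimal.

The upper bound borrows from several sources. Passing to an interval of nearly stable slope is in the spirit of Gerver & Ramsey (1979) and Hoffman (1998). Cauchy-like walks appear in the pursuit game of Babichenko et al. (2014), and expansions over contact times are standard for pinning models (Birkner & Sun, 2010). Our upper bound for Platt scaling is the second-moment argument of Córdoba (1977).

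## 3 Background

Let $(x,y)\sim\mathcal D$, let $\hat f(x)$ be the confidence of a fixed classifier, and let $y^c\in\{0,1\}$ indicate that its prediction is correct. We assume that $\hat f(x)$ has no atoms and replace it by its percentile $u$, which is uniform on $[0,1]$. Throughout, $c$ and $C$ are positive absolute constants whose values may change, $\log$ has base 2, and $|\cdot|$ denotes the Lebesgue measure or size of a set.

### 3.1 Calibration

The *reliability curve* is $\eta(u)=\mathbb E[y^c\mid u]$. We call $\mathcal D$ *monotone* if $\eta$ is nondecreasing.

A *recalibrator* is a strictly increasing map $h:[0,1]\to[0,1]$, so it preserves the ranking of predictions. Binary temperature scaling and Platt scaling with positive slope are examples. Some such restriction is needed, since the constant prediction $\mathbb E[y^c]$ is perfectly calibrated. Binning methods merge scores and are outside our scope.

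### 3.2 Selective Recalibration

A selector $g(x)\in\{0,1\}$, possibly randomized, has coverage $\mathbb E[g(x)]$. The error of the pair $(g,h)$ is
$$\text{SR-ECE}(g,h)=\mathbb E\Big[\,\big|\mathbb E[y^c\mid h(u),g(x)=1]-h(u)\big|\ \Big|\ g(x)=1\Big].$$
If $g$ depends only on $u$ and accepts with probability $a(u)$, then injectivity of $h$ gives
$$\text{SR-ECE}(g,h)=\frac{\int_0^1 a\,|\eta-h|}{\int_0^1 a}.\tag{1}$$
We write $e_\beta(\eta,h)$ for the infimum of the right side over measurable $a:[0,1]\to[0,1]$ with $\int a\ge\beta$. This quantity makes sense for any measurable $h$.

Our lower bounds use distributions with $x=u$, and our upper bounds use selectors that depend only on $u$. Formula (1) applies in both cases. By Jensen's inequality, the lower bounds also hold for the $\ell_q$ errors with $q>1$.

## 4 Theoretical Analysis

### 4.1 Setup

We measure a family of recalibrators by the number of bits needed to name one of its members.

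**Definition 1 (Worst-case error).** For $\beta\in(0,1]$ and an integer $b\ge1$, let
$$\mathcal E(\beta,b)=\inf_{|\mathcal H|\le 2^b}\ \sup_{\mathcal D\text{ monotone}}\ \min_{h\in\mathcal H}\ \inf_{g:\,\mathbb E[g(x)]\ge\beta}\text{SR-ECE}(g,h),$$
where $\mathcal H$ ranges over families of recalibrators. Define $\mathcal E_{\rm band}(\beta,b)$ in the same way, but with $g$ required to accept exactly when $u$ lies in some interval.

The family may depend on $\beta$ and on the distribution of the score. The pair $(g,h)$ is then optimized jointly with full knowledge of $\mathcal D$. Recall that $L=\log(4/\beta)\ge2$.

### 4.2 Main Theoretical Results

#### 4.2.1 Selective Recalibration with Unrestricted Selectors

**Theorem 1.** *There are absolute constants $c,C,C_0>0$ such that, for all $\beta\in(0,1]$ and all integers $b\ge C_0L$,*
$$\frac{c\,\beta}{b\,L\log L}\ \le\ \mathcal E(\beta,b)\ \le\ \frac{C\,\beta}{b\,L\log L}.$$
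*The lower bound holds for every $b\ge1$, and for curves with values in $[1/2,3/4]$.*

**Intuition and interpretation.** The theorem gives an exchange rate between rejection and recalibrator size. Up to constants, a $b$-bit recalibrator at coverage $\beta$ has the same guarantee as one with $bL\log L/\beta$ bits at full coverage. In particular, at coverage $\beta\ge1/2$, selection improves the worst-case guarantee by at most a constant factor.

Here is an informal account of the rate. Suppose a recalibrator meets the curve at one point. Its chance of meeting the curve again at a given scale is inversely proportional to the uncertainty in the curve's slope at that scale. There are about $L$ scales, and a hard curve should change its slope at all of them. Slopes cannot become negative, however. Near the flattest part of the curve they can move by only about $J/L$, on average, over $J$ scales. Summing over scales gives
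$$\sum_{J\le L}\frac{L}{J}\approx L\log L$$
meetings for each bit of description. Appendix A.1 builds a curve that allows no more than this, and Appendix A.2 builds recalibrators that always achieve it.

#### 4.2.2 Unrestricted Selection versus Band Selection

**Theorem 2.** *For all $\beta\in(0,1]$ and all integers $b\ge 4L$,*
$$c\,\beta/b\ \le\ \mathcal E_{\rm band}(\beta,b)\ \le\ C\,\beta/b .$$

**Intuition and interpretation.** The upper bound comes from a sequential procedure, which first picks the flattest band and then fits the recalibrator there. By Theorems 1 and 2, for $b\ge C_0L$, joint optimization over arbitrary selectors improves on this procedure's guarantee by a factor $\Theta(L\log L)$. The advantage is unbounded as $\beta\to0$, but it grows slowly.

#### 4.2.3 Temperature Scaling versus Platt Scaling

A family $\mathcal H$ has pseudo-dimension at most $d$ if the sets $\{(u,r):r<h(u)\}$, for $h\in\mathcal H$, have VC dimension at most $d$. Let $\sigma$ be the sigmoid and $z$ the logit of the confidence. Temperature scaling, $\sigma(z/T)$ with $T>0$, has $d\le1$. Platt scaling, $\sigma(wz+w_0)$ with $w>0$, has $d\le2$.

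**Theorem 3.** *Let $\beta\in(0,1]$.*

*(i) For every family of recalibrators of pseudo-dimension at most $d$, where $d\ge1$, there is a monotone distribution with curve in $[1/2,3/4]$ on which every member $h$ and every selector $g$ of coverage at least $\beta$ satisfy*
$$\text{SR-ECE}(g,h)\ \ge\ \frac{c\,\beta}{d\log(4d/\beta)\,L\log L}.$$

*(ii) Let $z$ be uniform on $[1,2]$, and consider monotone distributions with curve in $[1/2,3/4]$. The worst-case error of jointly optimized selective recalibration at coverage $\beta$ is $\Theta(\beta)$ for temperature scaling. For Platt scaling it lies between $c\beta/(L^2\log L)$ and $C\beta/L$.*

**Intuition and interpretation.** In the setting of (ii), the second parameter of Platt scaling changes the order of the guarantee, because a line can be tilted to cross a curve at many scales. Part (i) shows that no fixed number of parameters, as measured by pseudo-dimension, gains more than a polylogarithmic factor over $\beta$.

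## 5 Conclusion

We have determined, up to constants, the error that selective recalibration can guarantee on monotone reliability curves with $b\ge C_0L$ bits. Gains beyond this rate, such as the zero error in the example of Zollo et al. (2024), require further structure in the data.

Some questions remain open. Our bounds for Platt scaling differ by a factor $L\log L$, and we give no matching upper bound for $b<C_0L$. The upper bounds are population statements, and we do not show that their selectors can be learned from a small validation set. Our constants are large and have not been optimized.

**Broader Impact Statement.** These are worst-case results, and they do not predict performance on a particular dataset. They indicate that the calibration of accepted predictions should be checked even when much of the data is rejected.

## References

- Y. Babichenko, Y. Peres, R. Peretz, P. Sousi, P. Winkler. Hunter, Cauchy rabbit, and optimal Kakeya sets. *Trans. AMS*, 2014.
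- I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
- M. Birkner, R. Sun. Annealed vs quenched critical points for a random walk pinning model. *Ann. IHP Probab. Stat.*, 2010.
- M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.
- A. Fisch, T. Jaakkola, R. Barzilay. Calibrated selective classification. *TMLR*, 2022.
- Y. Geifman, R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.
- J. Gerver, L. Ramsey. On certain sequences of lattice points. *Pacific J. Math.*, 1979.
- C. Guo, G. Pleiss, Y. Sun, K. Weinberger. On calibration of modern neural networks. *ICML*, 2017.
- O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 1998.
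- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- C. Hoffman. Unpredictable nearest neighbor processes. *Ann. Probab.*, 1998.
- S. Korsky. North-east lattice paths with few collinear vertices. arXiv:2607.02832, 2026.
- A. Kumar, P. Liang, T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
- J. Platt. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. *Advances in Large Margin Classifiers*, 1999.
- R. Rossellini, R. F. Barber, Z. Ren, J. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.
- Z. Sun, D. Song, A. Hero. Minimum-risk recalibration of classifiers. *NeurIPS*, 2023.
- B. Zadrozny, C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.
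- T. Zollo, Z. Deng, J. Snell, T. Pitassi, R. Zemel. Improving predictor reliability with selective recalibration. *TMLR*, 2024. arXiv:2410.05407.

# Appendix

## A Theory: Additional Details and Proofs

In the upper bounds it suffices to construct nondecreasing maps $h:[0,1]\to[0,1]$. Replacing $h$ by $(1-\delta)h(u)+\delta u$ makes it strictly increasing and changes (1) by at most $\delta$, which can be arbitrarily small.

### A.1 Proof of Theorem 1: Lower Bound

Fix an integer $\Lambda\ge0$ and put
$$n=2^\Lambda,\qquad \omega=10(\Lambda+1),\qquad \kappa=1+\ln(\Lambda+1),\qquad \theta=\frac1{432\,\kappa\,\omega}.$$

**Lemma 1.** *There is a random sequence $0\le\gamma(1)\le\dots\le\gamma(n)\le\omega n$ such that, for all measurable $\phi_1,\dots,\phi_n:\mathbb R\to[0,1]$ with $\int\phi_t\le\omega$,*
$$\mathbb E\,2^{\theta\sum_t\phi_t(\gamma(t))}\le2 .$$

We prove the lemma in Sections A.1.1–A.1.3.

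#### A.1.1 Construction

View $\{1,\dots,n\}$ as the leaves of a binary tree. A *block* is the set of leaves below a node. Each leaf in a block of size $2^k$ has a $k$-digit address within that block, read from the top down. On every block $I$ we place seven measures.

- Three are **flat**, and are named *own*, *left* and *right*. Each is uniform on $I$ with total mass $2|I|$.
- Four are **sparse**. For each of these, draw an independent fair bit for every address position $1,2,4,8,\dots$ that exists in $I$. Spread mass $|I|$ uniformly over the leaves whose addresses agree with these bits.

Give every measure $\nu$ an independent amplitude $U_\nu$, uniform on $[0,1]$, and set
$$\gamma(t)=\sum_\nu U_\nu\,\nu(\{1,\dots,t\}).$$
Each of the $\Lambda+1$ levels carries mass $10n$, so $\gamma(n)\le\omega n$.

Let $\nu$ be sparse on $I$, and let $D$ be a block $a\ge1$ levels below $I$. Among the first $a$ positions, $r=\lfloor\log a\rfloor+1$ are prescribed. Hence
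$$\nu(D)=2^r|D|\ \text{ with probability }2^{-r},\quad\text{and }\nu(D)=0\text{ otherwise},\qquad a+1\le2^r\le2a.\tag{2}$$

#### A.1.2 Joint Densities

Fix $0=t_0<t_1<\dots<t_j\le n$. The *gaps* are $G_i=\{t_{i-1}+1,\dots,t_i\}$, with lengths $\ell_i$. Order the gaps by length, breaking ties by index.

The *cluster* $\mathcal C_i$ is the maximal run of consecutive gaps in which $G_i$ is the largest. Its *flanks* are the gaps immediately to its left and right, when they exist. Let $p_i$ be the least length of a flank, with $p_i=n$ if there is none. Put
$$J_i=\lfloor\log p_i\rfloor-\lfloor\log\ell_i\rfloor\ge0.$$

**Claim.** *The vector $(\gamma(t_1),\dots,\gamma(t_j))$ has a density bounded by $\prod_i\dfrac{54}{\ell_i(J_i+1)}$.*

*Proof.* Let $D_i$ be a largest block contained in $G_i$. Its size is $2^{\lfloor\log\ell_i\rfloor}$ or half of that, so $|D_i|>\ell_i/4$. The *candidates* of $i$ are the $J_i$ blocks $I\supset D_i$ with $\ell_i<|I|\le p_i$. They have three properties.

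1. *A candidate of $i$ meets no gap other than those in $\mathcal C_i$ and its flanks.* It contains a point of $G_i$ and is no longer than any flank, so it cannot extend past a flank.
2. *No block is a candidate of two gaps.* Suppose $I$ is a candidate of $i$ and $i'$, with $G_{i'}$ the larger gap. By property 1, $G_{i'}$ is a flank of $\mathcal C_i$. Then $|I|\le p_i\le\ell_{i'}<|I|$, a contradiction.
3. *If two clusters share a left flank, or share a right flank, their candidates have different sizes.* The clusters are nested, say $\mathcal C_i\subsetneq\mathcal C_{i'}$. The other flank of $\mathcal C_i$ lies in $\mathcal C_{i'}$, so $p_i\le\ell_{i'}$.

Condition on the bits. Among the own measure of $D_i$ and the sparse measures on the candidates of $i$, choose one, $\nu_i$, that gives $D_i$ the most mass. Call this mass $M_i$ and the amplitude $U_i$. By property 2, the $\nu_i$ are distinct.

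Suppose $\nu_i$ is sparse on $I$. Each flank has length at least $|I|$, so it contains a block of size $|I|/2$. In the left flank, take the left measure of such a block. This measure has mass $|I|$. Replace its amplitude $U'$ by the new coordinate
$$\tilde U'=U'+a_iU_i,\qquad a_i=\nu_i(\text{left flank})/|I|.$$
The two measures together contribute $|I|\tilde U'$ to the left flank. Do the same in the right flank, using a right measure and a coefficient $a_i'$. Set a coefficient to zero if the flank is absent or $\nu_i$ is flat. We have $a_i+a_i'\le1$, and by property 3 no flat measure is used twice.

This change of coordinates has Jacobian one, so the joint density of the new coordinates is at most 1. The modified coordinates lie in intervals of lengths $1+a_i$ and $1+a_i'$.

Fix all new coordinates except $U_1,\dots,U_j$. The increments $\gamma(t_i)-\gamma(t_{i-1})$ are then an affine function of $(U_1,\dots,U_j)$. By property 1 and the change of coordinates, $U_i$ affects only gaps in $\mathcal C_i$. The matrix of this function is therefore triangular in our ordering of the gaps, with diagonal entries $\nu_i(G_i)\ge M_i$. Integrating out the other coordinates bounds the density of the increments by
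$$\prod_i\frac{(1+a_i)(1+a_i')}{M_i}\le\prod_i\frac{9}{4M_i}.\tag{3}$$
The same bound holds for the partial sums $\gamma(t_i)$.

It remains to average over the bits. By property 2, the $M_i$ are independent. Write $J=J_i$ and $Y=M_i/|D_i|$, which is a power of two and at least 2. The $a$-th smallest candidate lies $a$ or $a+1$ levels above $D_i$. By (2), each of its four sparse measures independently gives $D_i$ mass at least $(a+1)|D_i|$ with probability at least $1/(2a+2)$. So, for integers $1\le k\le J$,
$$\mathbb P(Y\le k)\le\prod_{a=k}^{J}\Big(1-\frac1{2a+2}\Big)^4\le\Big(\frac{k+1}{J+2}\Big)^2 .$$
Summing over the powers of two $k\in[2,J]$ gives
$$\mathbb E\frac1Y\le\frac1{J+1}+\sum_k\frac{(k+1)^2}{k(J+2)^2}\le\frac1{J+1}+\frac{9J}{2(J+2)^2}\le\frac6{J+1}.$$
Thus $\mathbb E[1/M_i]\le24/(\ell_i(J_i+1))$, and (3) proves the claim. ∎

#### A.1.3 Summing over Tuples

Form a binary tree on the gaps by taking the largest as the root and recursing on each side. The subtree of $G_i$ is $\mathcal C_i$, and its parent is the smaller flank. So $p_i$ is the length of the parent, or $n$ at the root.

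There are at most $4^j$ tree shapes, and a shape together with the gap lengths determines $(t_1,\dots,t_j)$. For any $p\le n$, grouping terms by $\lfloor\log\ell\rfloor$ gives
$$\sum_{\ell\le p}\frac1{\ell\,(1+\lfloor\log p\rfloor-\lfloor\log\ell\rfloor)}\le\sum_{k=1}^{\Lambda+1}\frac1k\le\kappa .$$
Fix a shape and sum over the lengths from the leaves to the root. It follows that the density bounds of all $j$-tuples add up to at most $(216\kappa)^j$. Since $2^r\le1+r$ for $r\in[0,1]$,
$$\mathbb E\,2^{\theta\sum_t\phi_t(\gamma(t))}\le\mathbb E\prod_t\big(1+\theta\phi_t(\gamma(t))\big)\le\sum_{j\ge0}(216\,\kappa\,\theta\,\omega)^j=2 .$$
This proves Lemma 1. ∎

#### A.1.4 The Hard Reliability Curve

The next lemma, applied with $x=u$, is the lower bound of Theorem 1.

**Lemma 2.** *For every integer $b\ge1$ and every family of at most $2^b$ measurable functions on $[0,1]$, there is a nondecreasing $\eta:[0,1]\to[1/2,3/4]$ such that every member $h$ satisfies $e_\beta(\eta,h)\ge c\beta/(bL\log L)$.*

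*Proof.* Take the least $\Lambda$ with $3/(\theta n)\le\beta/2$. Since $1/\theta=4320(\Lambda+1)\kappa$, we have $\Lambda\le CL$, and minimality gives $n\le CL\log L/\beta$.

Divide $[0,1]$ into $b$ consecutive groups of $n$ equal cells. Let $\gamma_0,\dots,\gamma_{b-1}$ be independent copies of $\gamma$. On cell $t$ of group $i$, set
$$\eta=\frac12+\frac1{4b}\Big(i+\frac{\gamma_i(t)}{\omega n}\Big).$$
This function is nondecreasing and takes values in $[1/2,3/4]$.

Put $\varepsilon=1/(8bn)$ and fix $h$. Let $\phi_{i,t}(r)$ be the fraction of that cell on which $|\eta-h|\le\varepsilon$ when $\gamma_i(t)=r$. By Fubini's theorem, $\int\phi_{i,t}=2\varepsilon\cdot4b\omega n=\omega$. Lemma 1 and Markov's inequality give
$$\mathbb P\Big(\big|\{|\eta-h|\le\varepsilon\}\big|\ge\frac3{\theta n}\Big)=\mathbb P\Big(\theta\sum_{i,t}\phi_{i,t}(\gamma_i(t))\ge3b\Big)\le2^{b}\,2^{-3b}.$$
By a union bound, some $\eta$ has $|\{|\eta-h|\le\varepsilon\}|\le\beta/2$ for every member $h$. Any selector of coverage at least $\beta$ then places at least half of its accepted mass outside this set. Hence $e_\beta(\eta,h)\ge\varepsilon/2=1/(16bn)$. ∎

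### A.2 Proof of Theorem 1: Upper Bound

**Lemma 3.** *For every sufficiently small $\varepsilon$, there is a family $\mathcal F_\varepsilon$ of at most $\varepsilon^{-C}$ nondecreasing real functions on $[0,1]$ with the following property. For every nondecreasing $\eta:[0,1]\to[0,1]$, some $h\in\mathcal F_\varepsilon$ satisfies*
$$\big|\{|\eta-h|\le\varepsilon\}\big|\ge c\,\varepsilon\log^2(1/\varepsilon)\log\log(1/\varepsilon).$$

We prove the lemma in Sections A.2.1–A.2.4. Put
$$\Lambda=\lfloor\tfrac12\log(1/\varepsilon)\rfloor,\qquad m=\lfloor\Lambda^{1/5}\rfloor,\qquad N=2^m,\qquad A_k=\frac{2^k\max(m-k,1)}m\quad(k\ge0).$$
We take $\Lambda$ large throughout. Directly from the definition,
$$1\le A_k\le2^k,\qquad \frac{2^r}{1+r}A_k\le A_{k+r}\le2^rA_k\quad(r\ge0).\tag{4}$$

#### A.2.1 An Interval with Stable Slope

For a closed dyadic interval $I\subseteq[0,1]$, let $s_I$ be the increase of $\eta$ across $I$ divided by $|I|$. Among intervals of length $2^{-k}$ with $k<\Lambda$, choose $I$ to minimize $s_I/(\Lambda-k)^6$. Write $s=s_I$ and $R=\Lambda-k$, and let $u_0$ be the left endpoint of $I$.

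Comparison with $[0,1]$ gives $s\le(R/\Lambda)^6$. Moreover, every dyadic interval $J$ levels below $I$ has slope at least $s(1-6J/R)$. For $J<R$ this follows from minimality and Bernoulli's inequality. For $J\ge R$ it holds because slopes are nonnegative.

We treat the case $s\le\Lambda^{-3}$ in Section A.2.4. Until then assume $s>\Lambda^{-3}$, so that $R>\sqrt\Lambda$. Define
$$S=\Big\lfloor\frac R{6m}\Big\rfloor\ge\max\Big(\frac R{12m},\,1000m\Big),\qquad v=\frac{s|I|}{NS}.$$
For $\tau\in[0,N]$, let
$$\psi(\tau)=\frac{\eta(u_0+\tau|I|/N)-\eta(u_0)}v,\qquad\varphi(\tau)=\psi(\tau)-S\tau .$$
Then $\varphi(0)=\varphi(N)=0$. Across a dyadic interval of length $2^i$, for any integer $i\le m$, the increment of $\varphi$ is at least $-2^i(m-i)/m$.

An open interval is the union of its maximal half-open dyadic subintervals, with at most two of each length. Since $\psi$ is nondecreasing, its total increase is at least the sum of its increases across these. So, for $0\le k\le m$ and $0<\tau'-\tau\le2^k$,
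$$\varphi(\tau')-\varphi(\tau)\ge-\frac2m\sum_{i\le k}2^i(m-i)\ge-8A_k.\tag{5}$$
In particular, $|\varphi|\le8N/m$.

For $t=0,\dots,N-1$, inequality (5) confines $\varphi$ on $[t,t+1]$ to an interval of length $d_t=\varphi(t+1)-\varphi(t)+16$. Hence there is an integer $\zeta_t$ such that
$$B_t=\{\tau\in[t,t+\tfrac12]:\lfloor\varphi(\tau)\rfloor=\zeta_t\}\quad\text{has measure at least}\quad w_t=\frac1{2\lceil d_t+2\rceil}.$$
Since $\sum_td_t=16N$, we have $\sum_t1/w_t\le38N$. Also $|\zeta_t|\le9N/m$. We call $(S,(\zeta_t,w_t)_t)$ the *profile* of $\eta$. There are at most $\Lambda(19N\cdot38N)^N\le2^{N^2}$ possible profiles.

Let $2^k\le\ell<2^{k+1}$ with $k\le m-1$. Applying (5) to points of $B_t$ and $B_{t+\ell}$ gives
$$\zeta_{t+\ell}-\zeta_t\ge-8A_{k+1}-1\ge-17A_k.\tag{6}$$
If also $\ell\le N/2$, the sum of $\zeta_{t+\ell}-\zeta_t$ over $N/2$ consecutive values of $t$ telescopes to at most $18\ell N/m$. Its average is therefore at most $72A_k$. Together with (6), this shows that over any $N/2$ consecutive values of $t$ for which the terms are defined,
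$$\operatorname{avg}_t|\zeta_{t+\ell}-\zeta_t|\le106A_k,\qquad\operatorname{avg}_t\frac1{w_t}\le76.\tag{7}$$

#### A.2.2 A Random Walk That Can Follow the Profile

Let $\xi_1,\xi_2,\dots$ be independent steps. Each step picks a *class* $k\ge0$ with probability $2^{-k-1}$, and is then uniform on the integers in $[-A_k,A_k]$. Let $q(\ell,\Delta)$ be the probability that
$$\xi_1+\dots+\xi_\ell=\Delta\qquad\text{and}\qquad\xi_{\ell-l+1}+\dots+\xi_\ell\ge-S(l-\tfrac12)\ \text{ for all }1\le l\le\ell .$$

**Claim.** *If $2^k\le\ell<2^{k+1}$, $k\le m-1$, and $\Delta\ge-17A_k$ is an integer, then*
$$q(\ell,\Delta)\ge\frac c{A_k}\Big(1+\frac{|\Delta|}{A_k}\Big)^{-4}.\tag{8}$$

*Proof.* Let $r\ge1$ be least with $2^r/(1+r)\ge10+|\Delta|/A_k$. Then $2^r\le C(1+|\Delta|/A_k)^2$, and (4) gives $A_{k+r}\ge|\Delta|+10A_k$.

Consider the event that one of the first $\lceil\ell/2\rceil$ steps has class $k+r$ and all the other steps have class at most $k$. Its probability is at least
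$$\frac\ell2\,2^{-k-r-1}(1-2^{-k-1})^{\ell-1}\ge\frac{2^{-r}}{4e}.$$
Condition on this event and on the position of the special step. The other steps are i.i.d. and symmetric, and each has class $k-i$ with probability at most $2^{i-k}$. By (4), each has mean absolute value at most $k+1\le m$, and variance at most
$$2^{-k}A_k^2\sum_{i\ge0}2^{-i}(1+i)^2=12\cdot2^{-k}A_k^2.$$

By Chebyshev's inequality, their sum $Z$ satisfies $|Z|\le10A_k$ except with probability $0.24$. Now read these steps backwards and apply the maximal inequality for i.i.d. averages. Except with probability $4m/S\le0.01$, their absolute values sum to at most $Sl/4$ in every suffix of length $l$.

Suppose both bounds hold. Then $|\Delta-Z|\le A_{k+r}$, so the special step equals $\Delta-Z$ with probability at least $1/(3\cdot2^rA_k)$. This value is at least $-27A_k\ge-27\ell$. A suffix containing the special step has length $l\ge\ell/2$, so that step contributes at least $-54l\ge-Sl/4$. Every suffix sum is thus at least $-Sl/2\ge-S(l-\frac12)$. We conclude that $q(\ell,\Delta)\ge c4^{-r}/A_k$, which gives (8). ∎

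#### A.2.3 Many Hits with Probability $2^{-\Lambda-1}$

Start a walk at time $t_0$ with $W_{t_0}=\zeta_{t_0}$, and let $W_t=W_{t-1}+\xi_t$. Call $t\in\{t_0+1,\dots,N-1\}$ a *hit* if
$$W_t=\zeta_t\qquad\text{and}\qquad W_t+St\ge W_{t'}+St'+S/2\ \text{ for all }t_0\le t'<t .$$
After a hit at $t$, a later time is a hit exactly when it is a hit for the walk started at $t$. Hence $t_1<\dots<t_j$ are all hits with probability $\prod_iq(t_i-t_{i-1},\zeta_{t_i}-\zeta_{t_{i-1}})$.

Let $X=\sum_{t\text{ a hit}}w_t$. Then
$$\mathbb E_{t_0}X^\Lambda\ge\Lambda!\sum_{t_0<t_1<\dots<t_\Lambda<N}\ \prod_{i=1}^\Lambda w_{t_i}\,q(t_i-t_{i-1},\zeta_{t_i}-\zeta_{t_{i-1}}).\tag{9}$$
Put $K=m-\lceil\log(4\Lambda)\rceil$. Keep only the terms whose gaps $\ell_i=t_i-t_{i-1}$ are less than $2^{K+1}\le N/(2\Lambda)$. Write $A(\ell)=A_{\lfloor\log\ell\rfloor}$ and
$$\Gamma=\sum_{1\le\ell<2^{K+1}}\frac1{A(\ell)}=\sum_{k=0}^K\frac m{m-k}\ge c\,m\log\Lambda .$$

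Choose $t_0$ uniformly from $\{0,\dots,N/2-1\}$. Independently, choose i.i.d. gaps with $\mathbb P(\ell_i=\ell)=1/(\Gamma A(\ell))$. All the resulting times are below $N$. Given the gaps, each $t_i$ is uniform on $N/2$ consecutive integers, so (7) applies. By (6), (8) and (9),
$$\operatorname{avg}_{t_0}\mathbb E_{t_0}X^\Lambda\ge\Lambda!\,(c\Gamma)^\Lambda\;\mathbb E\prod_{i=1}^\Lambda w_{t_i}\Big(1+\frac{|\zeta_{t_i}-\zeta_{t_{i-1}}|}{A(\ell_i)}\Big)^{-4}\ge\Lambda!\Big(\frac{c\Gamma}{76\cdot107^4}\Big)^\Lambda .$$
The last step is Jensen's inequality applied to the logarithm of the product, followed by (7). So some $t_0$ has
$$\mathbb E_{t_0}X^\Lambda\ge(8\rho)^\Lambda,\qquad\text{where }\rho=c_1\Lambda m\log\Lambda\ge1$$
and $c_1>0$ is an absolute constant.

Let $p=\max_{0\le t_0<N}\mathbb P_{t_0}(X\ge\rho)$. When the accumulated weight first reaches $\rho$, it is at most $2\rho$, and the walk is at a hit. Restarting there gives $\mathbb P_{t_0}(X\ge2\rho i)\le p^i$ for every $t_0$ and every integer $i\ge0$. If $p\le2^{-\Lambda-1}$, then
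$$\mathbb E_{t_0}X^\Lambda\le\sum_{i\ge0}\big(2\rho(i+1)\big)^\Lambda p^i\le(2\rho)^\Lambda\sum_{i\ge0}(2^\Lambda p)^i\le2(2\rho)^\Lambda<(8\rho)^\Lambda,$$
a contradiction. Therefore $p>2^{-\Lambda-1}$.

#### A.2.4 The Family

Draw $2^{\Lambda+1}N^2$ independent step sequences. For a given profile, the probability that none of them achieves $X\ge\rho$ from any start is at most $e^{-N^2}$. There are at most $2^{N^2}$ profiles, so one fixed list of sequences works for all of them.

Given a sequence from the list and values of $S$, $t_0$ and $\zeta_{t_0}$, define the running maximum
$$H(\tau)=\sup_{t_0\le\tau'\le\tau}\Big(W_{\lfloor\tau'\rfloor}+S\lfloor\tau'\rfloor+S\min\big(\tau'-\lfloor\tau'\rfloor,\tfrac12\big)\Big),\qquad t_0\le\tau<N.$$
Extend $H$ by constants on both sides and clip it to $[-1,SN]$. The result is nondecreasing. If $t$ is a hit and $\tau\in B_t$, the definition of a hit gives $H(\tau)=\zeta_t+S\tau$, so $0\le\psi(\tau)-H(\tau)<1$.

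Put $\bar H(u)=H((u-u_0)N/|I|)$. For a suitable sequence and start, we have
$$0\le\eta-\eta(u_0)-v\bar H\le v\tag{10}$$
on a set of measure at least
$$\frac{\rho|I|}N=\frac{v\rho S}s\ge c\,v\Lambda^2\log\Lambda .$$
Here we used $S\ge R/(12m)$ and $s\le R/\Lambda$.

In the postponed case $s\le\Lambda^{-3}$, take $\bar H=0$ and $v=\Lambda^{-3}|I|$. Then (10) holds on all of $I$, which has measure $v\Lambda^3$. In both cases $\varepsilon\le4^{-\Lambda}\le v\le1$.

Cut $[0,v]$ into at most $2v/\varepsilon$ intervals of length at most $\varepsilon$. By the pigeonhole principle, there is $a\in[0,2]$ such that $|\eta-a-v\bar H|\le\varepsilon/2$ on a set of measure at least $c\varepsilon\Lambda^2\log\Lambda$. Round $a$ and $v$ down to multiples of $\varepsilon/(4\Lambda N)$. Since $|\bar H|\le\Lambda N$, this changes $a+v\bar H$ by at most $\varepsilon/2$.

The resulting function is specified by $I$, $S$, $t_0$, $\zeta_{t_0}$, a sequence from the list, and the two rounded numbers. There are at most $\varepsilon^{-C}$ choices in total, which proves Lemma 3. ∎

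#### A.2.5 Using All $b$ Bits

If $\beta$ exceeds a fixed constant $\beta_0$, then $L\log L$ is bounded, and the upper bound follows from Theorem 2 (proved independently below) once $C_0\ge4$.

Otherwise set $\varepsilon=C_1\beta/(L^2\log L)$. Choose $C_1$ large and then $\beta_0$ small, so that Lemma 3 applies and provides a set of measure at least $2\beta$. Note that $\log(1/\varepsilon)\le4L$.

Divide $[0,1]$ into $M=\lfloor b/(C_0L)\rfloor\ge1$ equal pieces. Let $\alpha_i$ be $\eta(i/M)$ rounded down to a multiple of $\varepsilon/M$. The number of possible nondecreasing sequences $(\alpha_0,\dots,\alpha_M)$ is at most
$$\binom{M+1+\lfloor M/\varepsilon\rfloor}{M+1}\le(6/\varepsilon)^{2M}.$$

On at least half of the pieces, $\eta$ rises by at most $2/M$. On such a piece $i$, the function $\frac M3(\eta-\alpha_{i-1})$ takes values in $[0,1]$. Rescale the piece to $[0,1]$ and let $h_i\in\mathcal F_\varepsilon$ be given by Lemma 3. On the other pieces, choose $h_i\in\mathcal F_\varepsilon$ arbitrarily.

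On piece $i$, define $h$ to be $\alpha_{i-1}+3h_i/M$ clipped to $[\alpha_{i-1},\alpha_i]$. Then $h$ is nondecreasing with values in $[0,1]$. For large $C_0$, the number of such functions is at most $(6/\varepsilon)^{2M}\varepsilon^{-CM}\le2^b$.

Clipping adds at most $\varepsilon/M$ to the error. So $|\eta-h|\le4\varepsilon/M$ on a set of measure at least $\frac M2\cdot\frac{2\beta}M=\beta$. Accepting this set gives error at most
$$\frac{4\varepsilon}M\le\frac{8C_0L\varepsilon}b=\frac{C\beta}{bL\log L}.$$
This completes the proof of Theorem 1. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Among $\lfloor1/\beta\rfloor\ge1/(2\beta)$ consecutive bands of length $\beta$, there is one on which $\eta$ rises by at most $2\beta$. On that band, $\eta$ lies in a window of height $3\beta$ whose base is a multiple of $\beta$.

Split the band into $M=\lfloor b/4\rfloor$ equal cells. On each cell, predict the value of $\eta$ at the left endpoint, rounded down to a grid of spacing $3\beta/M$ in the window. Extend the prediction by constants outside the band. The mean error on the band is at most $6\beta/M$. The number of choices of band, window and staircase is at most $2^{2L}\binom{2M}M\le2^b$.

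**Lower bound.** Take $x=u$ and divide $[0,1]$ into $n=\lceil C_2b/\beta\rceil$ equal cells. On cell $t$, set
$$\eta=\frac12+\frac{t-1+\chi_t/2}{4n},$$
where the $\chi_t$ are independent fair bits. This curve is nondecreasing.

Fix $h$. The two possible values on a cell differ by $1/(8n)$. So the cells are independently *bad*, meaning $\int_{\rm cell}|\eta-h|\ge1/(16n^2)$, each with probability at least $1/2$. By Hoeffding's inequality, a run of $k$ cells has fewer than $k/4$ bad cells with probability at most $e^{-k/8}$.

Since $b\ge L$, a large constant $C_2$ ensures $2^bn^2e^{-\beta n/16}<1$. Hence there is an $\eta$ such that, for every member of the family, at least a quarter of the cells are bad in every run of at least $\beta n/2$ cells. A band of length $\lambda\ge\beta$ contains at least $\lambda n/2$ whole cells. Its mean error is therefore at least $1/(128n)\ge c\beta/b$. ∎

### A.4 Proof of Theorem 3

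**Part (i).** We use the packing bound of Haussler (1995). For $\delta\in(0,1)$ and any probability measure $P$, a $\delta$-separated subset in $L^1(P)$ of a $[0,1]$-valued family of pseudo-dimension at most $d$ has at most $e(d+1)(2e/\delta)^d$ members.

Put $Q=4d/\beta\ge4$ and $\delta=Q^{-K}$, where $K$ is a large absolute constant. A maximal $\delta$-separated subset is a $\delta$-net. It has at most $2^b$ members for an integer $b\le CKd\log Q$. Apply Lemma 2 to this net.

By (1), changing $h$ by $\delta$ in $L^1$ changes $e_\beta(\eta,h)$ by at most $\delta/\beta$. Every member of the family therefore satisfies
$$e_\beta(\eta,h)\ge\frac{c\beta}{bL\log L}-\frac\delta\beta .$$
Since $bL\log L/\beta^2\le CKQ^5$, a large enough $K$ makes the second term at most half of the first. Taking $x=u$ proves (i).

**Part (ii), temperature scaling.** Let $\lambda(z)=\sigma^{-1}(\eta)\in[0,\ln3]$. Divide $[0,\ln3]$ into $\lfloor1/\beta\rfloor$ equal intervals. One of them contains $\lambda(z)/z$ with probability at least $\beta$. Accept this event and let $1/T$ be the midpoint of the interval. The error is $O(\beta)$, because $\sigma$ is Lipschitz and $z\le2$.

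For the lower bound, take $x=u$ and $\lambda(z)=z^2/4$. For every $T$, outside a set of measure at most $\beta/2$,
$$|\lambda(z)-z/T|\ge|z-4/T|/4\ge\beta/16.$$
Since $\sigma$ is increasing and $\sigma'$ is bounded below on $[0,2]$, the pointwise error there is at least $c\beta$. At least half of the accepted mass lies there.

**Part (ii), Platt scaling.** The lower bound is (i) with $d=2$. For the upper bound, fix $\varepsilon<1/2$. For $w\in(0,6]$ and $w_0\in\mathbb R$, let
$$\mu(w,w_0)=\big|\{z\in[1,2]:|\lambda(z)-wz-w_0|\le\varepsilon\}\big|.$$
By Fubini's theorem, $\iint\mu=12\varepsilon$.

For $r\in[\varepsilon,1/2]$, monotonicity gives
$$\int_1^{2-r}\big(\lambda(z+r)-\lambda(z)\big)\,dz\le r\ln3.$$
So the chord from $z$ to $z+r$ has slope $w^*\in[0,5]$ for a set of $z$ of measure at least $1/4$. For such a $z$ and each $w\in(w^*,w^*+\varepsilon/r]$, the intercepts $w_0$ that fit both $z$ and $z+r$ within $\varepsilon$ form an interval of length at least $\varepsilon$. Therefore
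$$\iint\mu^2\ge2\int_\varepsilon^{1/2}\frac14\cdot\frac{\varepsilon^2}r\,dr=\frac{\varepsilon^2}2\ln\frac1{2\varepsilon},\qquad\text{and so}\qquad\sup\mu\ge\frac\varepsilon{24}\ln\frac1{2\varepsilon}.$$
For small $\beta$, the choice $\varepsilon=100\beta/L$ makes this supremum exceed $\beta$. Accepting the corresponding set gives error at most $\varepsilon/4$. For $\beta$ bounded away from zero, the bound $C\beta/L$ is trivial. ∎
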